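\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\title{A short proof of an Open Gap Lemma for semiorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semiorder with a Scott--Suppes representation need not have a continuous one.
A theorem of A.~Estevan states that certain necessary conditions, phrased in
terms of adjoint nets, are sufficient for bounded semiorders, provided that the
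main trace is continuous and the topology is compatible with it. Under the same
topological assumptions we give a short proof, which uses only two of the
conditions and does not need boundedness. All the gaps that must disappear are
collapsed at once, and the constant threshold is restored afterwards by Abel's
equation.

The statement depends on the definition of adjoint nets, which Estevan's
preprint does not reproduce. We prove it for an explicit definition, modelled on
the use made of the notion there, and hence for every wider one. We show that it
fails for a narrower one. We also characterize the subsets of $\R$ whose
half-open gaps can be removed while keeping the threshold, correcting the
criterion given in the preprint.
\end{abstract}

\section{Introduction}

Debreu's theorem of 1964 on continuous utility functions rests on a fact about
subsets of the line \cite{Debreu}. A \emph{gap} of $S\subseteq\R$ is a maximal
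non-degenerate interval that misses $S$ and has points of $S$ on both sides. We
call a gap \emph{bad} if it is half-open.

\begin{lemma}[Open Gap Lemma]
Every $S\subseteq\R$ can be mapped by a strictly increasing function onto a
subset of $\R$ that has only open gaps.
\end{lemma}

For semiorders, which model intransitive indifference \cite{Luce}, the function
must also respect a threshold. Recall that an asymmetric relation $\prec$ on $X$
is a \emph{semiorder} if $x\prec y$ and $z\prec t$ imply $x\prec t$ or
$z\prec y$, and if $x\prec y\prec z$ implies $x\prec w$ or $w\prec z$ for every
$w$. We write $x\precsim y$ when $y\prec x$ fails. The semiorder is
\emph{bounded} if it has no infinite increasing or decreasing $\prec$-chain. An
\emph{SS-representation}, after Scott and Suppes \cite{SS}, is a function
$u\colon X\to\R$ such that
\[
x\prec y\iff u(x)+1<u(y).
\]

Candeal and Indur\'ain \cite{CI} characterized the semiorders that have an
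SS-represen\-ta\-tion, and Bouyssou and Pirlot \cite{BP} gave another proof.
When $X$ carries a topology, there may be an SS-representation but no continuous
one. Necessary conditions for continuity were found in \cite{EGI,Echapter}.
Estevan \cite{E} completed them to a list called (NC), and his Strong Theorem
\cite[Theorem~3.9]{E} states that (NC) is sufficient for bounded
SS-representable semiorders. His proof is the only one we know. It applies the
Open Gap Lemma to one unit interval at a time, and carries each change to the
other unit intervals through an analysis of cases. The unbounded case is stated
there without proof \cite[Corollary~3.10]{E}.

In this paper we give up the threshold while the gaps are being closed, and
recover it at the end. After one collapse of the line, an explicit formula gives
a variable threshold, and one change of scale makes it constant. The result is
Theorem~\ref{main}, which covers bounded and unbounded semiorders alike and uses
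only conditions (a) and (e$_1$) of (NC). The only result on ordered sets that we
quote is Cantor's characterization of $\R$.

One qualification is needed. The list (NC) refers to \emph{adjoint nets}, for
whose definition \cite{E} sends the reader to \cite{Echapter}, a text we have
not been able to consult. We therefore give a definition, modelled on the way
the notion is used in \cite[Corollary~2.7]{E}. We prove the Strong Theorem for
this definition and for any wider one. Example~\ref{narrow} shows that it is
false for a natural narrower one.

Several of our tools are borrowed. Beardon \cite{Beardon} proved Debreu's lemma
by collapsing closed intervals. Inserting intervals along countably many orbits
is Denjoy's device. Abel's equation was applied to discrimination thresholds by
Luce and Edwards \cite{LE}, and related to the representation of semiorders in
\cite{Abel}; the lifting from a reference class in \cite{BP} is similar in
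spirit. The two envelopes in Lemma~\ref{straight} are extremal Lipschitz
functions of the kind used by McShane \cite{McShane}.

\medskip
\emph{The paper is organized as follows.} Section~\ref{s2} states the necessary
conditions and uses them to describe what has to be collapsed. Section~\ref{s3}
constructs the continuous representation. Section~\ref{s4} gives the version for
subsets of $\R$, in which no nets appear.

\section{Necessary conditions for continuous SS-representability}\label{s2}

We begin with notation for one-sided limits in a nonempty set $S\subseteq\R$.
Order $L=\R\times[-1,1]$ lexicographically, identify $t\in\R$ with $(t,0)$, and
put $t^{\pm}=(t,\pm1)$. We say that $(t,e)$ lies \emph{over} $t$, and we set
$(t,e)+1=(t+1,e)$.

\begin{definition}
A net in $S$ has \emph{position} $t$ if it is eventually equal to $t$. It has
position $t^-$ (resp.\ $t^+$) if it converges to $t$ and is eventually smaller
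(resp.\ greater) than $t$. Let $K\subseteq L$ be the set of all such positions,
so that $S\subseteq K$. For $p,q\in K$ put
\begin{align*}
q\precsim p&\iff q\le p+1,\\
p\prec q&\iff p+1<q,\ \text{ or }\ p+1=q\notin S.
\end{align*}
For $C\subseteq K$ put
\begin{align*}
C\up&=\{q\in K: p\prec q\precsim p'\text{ for some }p,p'\in C\},\\
C\dn&=\{q\in K: p'\precsim q\prec p\text{ for some }p,p'\in C\}.
\end{align*}
\end{definition}

Both sets are convex in the order of $K$. Reflecting the line exchanges
$\uparrow$ and $\downarrow$, and we use this symmetry freely. Every bounded
monotone sequence in $S$ has a position. If $(x_j)$ and $(y_k)$ have positions
$p$ and $q$, then $p\prec q$ means exactly that $x_j+1<y_k$ for some arbitrarily
late $j,k$, and $q\precsim p$ means the same for $y_k\le x_j+1$. If $p$ or $q$
lies in $S$, then just one of the two relations holds, and it holds for all late
terms.

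A \emph{threshold map} is a strictly increasing $g\colon S\to\R$ such that
$x+1<y$ if and only if $g(x)+1<g(y)$. Such a map varies by at most $1$ on any
unit interval, so it extends to $K$ by finite one-sided limits. By the preceding
paragraph,
\begin{equation}\label{ineq}
p\prec q\ \Rightarrow\ g(p)+1\le g(q),\qquad
q\precsim p\ \Rightarrow\ g(q)\le g(p)+1 .
\end{equation}

Now let $\prec$ be an SS-representable semiorder on a topological space
$(X,\tau)$. Its \emph{main trace} is defined by $x\prec^0y$ if
$x\prec z\precsim y$ or $x\precsim z\prec y$ for some $z$. We write $x\sim^0y$
if neither $x\prec^0y$ nor $y\prec^0x$, that is, if $x$ and $y$ compare in the
same way with every point. The relation $\prec$ is \emph{$\tau$-continuous} if
all the sets $\{x:x\prec y\}$ and $\{x:y\prec x\}$ are open, and likewise for
$\prec^0$. As in \cite{E}, we assume that $\tau$ is \emph{compatible} with the
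trace: points with $x\sim^0y$ have the same neighbourhoods.

Every SS-representation $u$ satisfies $u(x)<u(y)$ when $x\prec^0y$. Giving each
$\sim^0$-class the value of one of its members, we fix an SS-representation with
\[
x\prec^0y\iff u(x)<u(y),
\]
and we take $S=u(X)$. The position of a net $(x_j)$ in $X$ is that of
$(u(x_j))$, if it exists. For $s=u(a)$, let $N(s)$ be the set of positions of
nets converging to $a$. By compatibility it depends only on $s$.

\begin{definition}\label{adjoint}
For $s\in S$ put $A_0(s)=N(s)$. For $n\ge0$, obtain $A_{n+1}(s)$ from
$A_n(s)\up$, and $A_{-n-1}(s)$ from $A_{-n}(s)\dn$, by adding $N(s')$ for each
$s'\in S$ in that set. A net is \emph{$n$-adjoint} to the nets converging to
$a$, or briefly to $a$, if its position lies in $A_n(u(a))$.
\end{definition}

Thus a net is $(n+1)$-adjoint to $a$ when it is preferred to one $n$-adjoint net
and not preferred to another (possibly the same), or when it converges to a
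point with this property.

\begin{lemma}\label{nec}
If $\prec$ has a continuous SS-representation, then $\prec^0$ is
$\tau$-continuous and the following conditions hold.
\begin{itemize}
\item[\rm(a)] The semiorder $\prec$ is $\tau$-continuous.
\item[\rm(e$_1$)] Let $a\in X$ and $n\ge1$. If $(w_j)$ is $(n-1)$-adjoint and
$(z_k)$ is $n$-adjoint to $a$, there are no $b,c\in X$ with
$w_j\prec b\prec c\precsim z_k$ for all $j,k$. If $(w_j)$ is $(1-n)$-adjoint and
$(z_k)$ is $(-n)$-adjoint to $a$, there are no $b,c\in X$ with
$z_k\precsim c\prec b\prec w_j$ for all $j,k$.
\end{itemize}
\end{lemma}

\begin{proof}
By compatibility, a continuous SS-representation is constant on
$\sim^0$-classes. So it equals $g\circ u$ for a threshold map $g$, and both
$\prec^0$ and $\prec$ are $\tau$-continuous. The map $g$ is constant on each
$N(s)$. By \eqref{ineq} and induction,
\begin{equation}\label{level}
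g(p)=g(s)+n\qquad\text{for all }p\in A_n(s),\ n\in\Z .
\end{equation}
Finally, for $b,c\in S$, the chain $p\prec b\prec c\precsim q$ gives
$g(q)>g(p)+1$, and $q\precsim c\prec b\prec p$ gives $g(q)<g(p)-1$. Together
with \eqref{level}, this proves (e$_1$).
\end{proof}

\begin{remark}
These are conditions (a) and (e$_1$) of the list (NC) in \cite[Lemma~2.5]{E}. We
have left out the side conditions $b\precsim z_k$ and $z_k\prec^0b$, which
follow from the respective chains. Identity \eqref{level} is the property of
adjoint nets recorded in \cite[Lemma~2.6]{E}. Admitting more nets as adjoint can
only strengthen (e$_1$), so sufficiency under Definition~\ref{adjoint} implies
sufficiency under any wider definition.
\end{remark}

By \eqref{level}, each $A_n(s)$ has to be collapsed to a point. We now show that
these sets fit together.

\begin{definition}
Let $S\subseteq\R$ be any nonempty set. A set $C\subseteq K$ is \emph{safe} if
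it is convex, contains at most one point of $S$, and satisfies
\begin{equation}\label{safe}
\text{neither }\ s\prec c\precsim p\ \text{ nor }\ p\precsim c\prec s
\qquad(s\in C\cap S,\ p\in C,\ c\in S).
\end{equation}
A partition of $K$ into \emph{blocks} is \emph{admissible} if every block $C$ is
safe and each of $C\up$, $C\dn$ is contained in a block. The partition
\emph{generated} by a family of sets is the finest one in which each of these
sets is contained in a block.
\end{definition}

For instance, the set $K_t$ of all positions over $t$ is safe, and we have
$K_t\up\subseteq K_{t+1}$ and $K_t\dn\subseteq K_{t-1}$.

\begin{lemma}\label{shape}
{\rm(i)} A convex subset of $K$ with at least two elements and at most one point
of $S$ is, in increasing order, of one of the forms $\{r^-,s\}$, $\{s,t^+\}$,
$\{r^-,t^+\}$, $\{r^-,s,t^+\}$, where $s\in S$.

{\rm(ii)} A partition generated by safe sets has safe blocks.
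\end{lemma}

\begin{proof}
(i) An element $r^-$ must be the least of the set, and an element $t^+$ the
greatest. Otherwise the set would contain infinitely many points of $S$.

(ii) Let $B,B'$ be safe sets with a common element $q$. Suppose that
$s\in S\cap(B\setminus B')$ and $p\in B'\setminus B$. By convexity $q$ lies
strictly between $s$ and $p$. So $q$ is not the least element of one of the
sets, and not the greatest of the other. By (i), $q$ is a second point of $S$ in
$B$, which is impossible. Hence any two elements of $B\cup B'$, one of them in
$S$, lie together in $B$ or in $B'$, and $B\cup B'$ is safe. It follows that any
finitely many elements of a block lie in a safe subset of it. So the block has
at most three elements and is safe.
\end{proof}

\begin{proposition}\label{blocks}
Let $S=u(X)$. If $\prec^0$ is $\tau$-continuous and {\rm(a)} and {\rm(e$_1$)}
hold, then the sets $A_n(s)$ generate an admissible partition.
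\end{proposition}

\begin{proof}
\emph{The blocks are safe.} Let $s=u(a)$, and let $x_j\to a$ with $u(x_j)<s$.
Since $\prec^0$ is $\tau$-continuous, $u(x_j)$ eventually exceeds each point of
$S$ below $s$. Therefore
\begin{equation}\label{below}
(x_j)\text{ has position }r^-,\quad\text{where }r=\sup\{c\in S:c<s\}.
\end{equation}
With the symmetric fact, this shows that $N(s)$ is convex and meets $S$ only in
$s$. It satisfies \eqref{safe} by (a).

Suppose that $B=A_n(s_0)$ is safe, where $n\ge0$. Let $s\in B\up\cap S$,
$q\in B\up$ and $c\in S$. If $s\prec c\precsim q$, choose $p\in B$ with
$p\prec s$; this contradicts (e$_1$). If $q\precsim c\prec s$, choose
$p,p'\in B$ with $p\prec q$ and $s\precsim p'$. Then $p\le c<p'$, so $c\in B$,
and $c\prec s\precsim p'$ contradicts the safety of $B$. Thus $B\up$ satisfies
\eqref{safe}. By the definition of the trace, \eqref{safe} also rules out two
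points of $S$ in $B\up$. So $B\up$ is safe, and by Lemma~\ref{shape} so is
$A_{n+1}(s_0)$. By induction and symmetry every $A_n(s_0)$ is safe, and hence so
is every block.

\emph{For each block $C$, the set $C\up$ lies in a block.} The partition is also
generated by the following \emph{pieces}: the sets $N(s)$, the sets $A_n(s)\up$
with $n\ge0$, and the sets $A_n(s)\dn$ with $n\le0$. For every piece $E$, the
set $E\up$ lies in a block. For the first two kinds this follows from
Definition~\ref{adjoint}. For the third, $(B\dn)\up\subseteq B$ whenever $B$ is
convex. Also $\{p\}\up\subseteq\{p+1\}$. So we may assume that $C$ is neither a
piece nor a singleton. Then $C=\{r^-,s,t^+\}$, and both $E=\{r^-,s\}$ and
$F=\{s,t^+\}$ are pieces. Observe that if two convex sets each meet both sides
of a cut of $K$, then they have a common element on each side.

Suppose that $E$ or $F$ is a piece $B\dn$ of the third kind. Since $s\in B\dn$,
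the set $B$ meets both $\{q\le s+1\}$ and $\{q>s+1\}$. The parts of $C\up$ on
these two sides are $E\up$ and $F\up$. If one is empty we are done. Otherwise
$B$ meets both, and $C\up$ lies in the block containing $B$.

Suppose that $E=B_1\up$ and $F=B_2\up$ are both of the second kind. Then $B_1$
and $B_2$ each meet $\{p<s-1\}$ and $\{p\ge s-1\}$, so they share two elements.
A block has at most three elements, so $B_1$ and $B_2$ are nested. Then $E$ and
$F$ are nested, which is false.

In the remaining case one of $E,F$ is $N(s)$ and the other is some $A_n(s_0)\up$
with $n\ge0$. Then $C=A_{n+1}(s_0)$ and $C\up\subseteq A_{n+2}(s_0)$. The
statement for $C\dn$ is symmetric.
\end{proof}

\section{The Open Gap Lemma for semiorders: sufficiency of the conditions}\label{s3}

The first lemma is the one that restores the threshold. A family of compact
intervals is \emph{closed} if their pairs of endpoints form a closed subset of
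$\R^2$. The length of an interval $I$ is denoted by $|I|$.

\begin{lemma}\label{straight}
Consider two closed families of compact intervals of $\R$, called \emph{long}
and \emph{short}; an interval may be both. Assume that:
\begin{enumerate}
\item[\rm(i)] no long interval is a proper subset of a short one;
\item[\rm(ii)] every singleton is short and none is long;
\item[\rm(iii)] the short intervals meeting any given bounded set have bounded
union.
\end{enumerate}
Then there is an increasing homeomorphism $\varphi$ of $\R$ such that
$|\varphi(I)|\le1$ if $I$ is short, and $|\varphi(I)|>1$ if $I$ is long and not
short.
\end{lemma}

\begin{proof}
Write $I(t,\rho)=[t-\rho,t+\rho]$. Let $\alpha(t)$ be the least $\rho$ for which
$I(t,\rho)$ contains a long interval, and $\beta(t)$ the greatest $\rho$ for
which it is contained in a short one. Both extrema are attained, by compactness,
and both functions are $1$-Lipschitz. (If there is no long interval, read
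$\alpha=\infty$ and $e^{-\alpha}=0$.) By (i) and (ii), $0\le\beta\le\alpha$ and
$\alpha>0$. Put
\[
f=\beta+e^{-\beta}-e^{-\alpha}.
\]
At each point either $\beta=f=\alpha$ or $\beta<f<\alpha$, and $0<f\le\beta+1$.
The function $f$ is Lipschitz, and almost everywhere
\[
|f'|\le(1-e^{-\beta})+e^{-\alpha}\le1,
\]
the last inequality being strict where $\beta<\alpha$. Suppose that
$f(t)-f(s)=|t-s|>0$. Then $\alpha=\beta$ on the segment joining $s$ and $t$, so
$\beta(t)=\alpha(s)+|t-s|$. This gives $I(s,\alpha(s))\subsetneq I(t,\beta(t))$,
contrary to (i). Hence $|f(t)-f(s)|<|t-s|$ whenever $s\ne t$.

The continuous functions $t-f(t)$ and $t+f(t)$ are therefore strictly
increasing. They are onto $\R$. Indeed, the first is clearly unbounded below,
and if it were bounded above by $M$, then every interval $[M+1,t]$ would lie in
a short one, contrary to (iii). The second is treated in the same way. So
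\[
h\bigl(t-f(t)\bigr)=t+f(t)
\]
defines an increasing homeomorphism $h$ of $\R$ with $h(x)>x$ for all $x$. Since
$h$ has no fixed point, the intervals $[h^n(0),h^{n+1}(0))$, $n\in\Z$, partition
$\R$. Define
\[
\varphi(h^n(x))=n+\frac{x}{h(0)}\qquad(0\le x<h(0),\ n\in\Z).
\]
This is an increasing homeomorphism that solves Abel's equation
$\varphi\circ h=\varphi+1$. It maps each $I(t,f(t))$ onto an interval of length
$1$.

If $I(t,\rho)$ is short, then $\rho\le\beta(t)\le f(t)$, and its image has
length at most $1$. If it is long, then $\rho\ge\alpha(t)\ge f(t)$, and its
image has length greater than $1$ unless $\rho=\alpha(t)=f(t)$. In that case
$\rho=\beta(t)$, and the interval is short by (i).
\end{proof}

\begin{proposition}\label{collapse}
Let $S\subseteq\R$ be nonempty. For every admissible partition of $K$ there is a
threshold map $g\colon S\to\R$ whose extension to $K$ is constant on each block.
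\end{proposition}

\begin{proof}
\emph{Step 1: collapsing the blocks.} The blocks that do not lie over a single
real number span real intervals with disjoint nonempty interiors, so there are
countably many of them. Choose a countable set $D=D+1\subseteq\R$ over which all
their elements lie. For each $t\notin D$, merge the blocks contained in $K_t$
into one. The partition remains admissible, because $K_t$ is safe and
$t\pm1\notin D$.

Partition $L$ into closed intervals, called \emph{cells}, as follows. Take the
convex hulls in $L$ of the blocks lying over $D$, then the sets
$\{t\}\times[-1,1]$ with $t\notin D$ that are not inside such a hull, and then
the remaining singletons. The ordered set of cells has no endpoints, and it is
Dedekind complete because $L$ is. Strictly between any two cells there is a
point of the countable set $L\cap((\Q\cup D)\times\Q)$. Cantor's theorem
\cite{Cantor} says that a nonempty Dedekind complete linear order without
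endpoints is isomorphic to $\R$ if some countable subset has a member strictly
between any two elements. So there is a nondecreasing surjection
$\pi\colon L\to\R$ whose fibres are the cells.

Two positions have the same image under $\pi$ exactly when they lie in the same
block. In particular $\pi$ is strictly increasing on $S$. Being monotone and
onto $\R$, the map $\pi$ preserves suprema and infima, and
$\pi(t)\to\pm\infty$ as $t\to\pm\infty$. Hence $\pi(x_j)\to\pi(p)$ for every net
$(x_j)$ in $S$ with position $p$.

\emph{Step 2: restoring the threshold.} Let the long intervals be the intervals
$[\pi(x),\pi(y)]$ with $x,y\in S$ and $x+1<y$, together with their limits. Let
the short ones be those with $x\le y\le x+1$, together with their limits and all
singletons. Passing to monotone subsequences, we see that every long interval is
$[\pi(p),\pi(q)]$ for some $p\prec q$ in $K$, and every non-degenerate short one
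is $[\pi(p),\pi(q)]$ for some $q\precsim p$ in $K$. In the latter case
$q\le p+1$, which gives hypothesis (iii) of Lemma~\ref{straight}.

Hypothesis (i) follows from this claim:
\begin{quote}
$(*)$ If $p\prec q$, $q'\precsim p'$, $\pi(p')\le\pi(p)$ and
$\pi(q)\le\pi(q')$, then both inequalities are equalities.
\end{quote}
Suppose that $\pi(q)<\pi(q')$. Then $p+1\le q<q'\le p'+1$. So $p<p'$, which
forces $\pi(p)=\pi(p')$, and $p,p'$ lie in one block $C$. But then
$q,q'\in C\up$, whence $\pi(q)=\pi(q')$, a contradiction. The other inequality
is symmetric.

For (ii), suppose that $p\prec q$ lie in one block. By Lemma~\ref{shape} and
symmetry we may assume that $q=t^+$. Applying $(*)$ with $p'=q$ and any
$q'\in S\cap(t,t+1)$ puts infinitely many points of $S$ in this block, which is
impossible.

Next we check that $[\pi(x),\pi(y)]$ is not short when $x,y\in S$ and $x+1<y$.
Otherwise $q\precsim p$ for some $p$ in the block of $x$ and some $q$ in the
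block of $y$. The latter block is safe, so $q\precsim x$ fails; that is,
$x+1<q$. There is then a point $c\in S$ with $x+1<c\le q$: if $y\le q$ take
$c=y$, and if not, then $q=r^-$ and we take $c$ slightly below $r$. Now
$x\prec c\precsim p$ contradicts the safety of the block of $x$.

Let $\varphi$ be given by Lemma~\ref{straight}. Then $g=\varphi\circ\pi|_S$ is a
threshold map. Its extension to $K$ is $\varphi\circ\pi|_K$, which is constant
on blocks.
\end{proof}

\begin{theorem}[The Strong Theorem, without boundedness]\label{main}
Let $\prec$ be an SS-representable semiorder on a topological space $(X,\tau)$.
Assume that $\tau$ is compatible with the main trace and that the trace is
$\tau$-continuous, and let adjoint nets be as in Definition~\ref{adjoint}. Then
$\prec$ has a continuous SS-representation if and only if {\rm(a)} and
{\rm(e$_1$)} hold. In particular, {\rm(NC)} is sufficient.
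\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{nec}. Conversely, Propositions~\ref{blocks}
and~\ref{collapse} give a threshold map $g$ on $S=u(X)$ that is constant on each
$N(s)$. Then $v=g\circ u$ is an SS-representation. Suppose that it is
discontinuous at $a$. Then there is a net $x_j\to a$ with $v(x_j)$ bounded away
from $v(a)$, and by passing to a subnet and by symmetry we may assume that
$u(x_j)<u(a)$. By \eqref{below} this net has a position $p$, and
$p\in N(u(a))$. Hence $v(x_j)\to g(p)=v(a)$, a contradiction.
\end{proof}

In Definition~\ref{adjoint}, a new adjoint net may be caught between two earlier
ones that have no common limit. This corresponds to cases $(b_{111})$ and
$(b_{112})$ of \cite[Corollary~2.7]{E}, where a gap that has been forced to
close is treated as a new initial gap. The theorem fails without this feature.

\begin{example}\label{narrow}
Let $x\prec y$ mean $x+1<y$ on
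\[
X=\bigcup_{k=0}^{3}\Bigl(\bigl[k,k+\tfrac12\bigr)\cup\bigl\{k+\tfrac34\bigr\}\Bigr)
\cup\bigl\{\tfrac92,\tfrac{19}4,\tfrac{23}4\bigr\}.
\]
The trace is the usual order. Let every point be isolated except $\frac34$,
whose basic neighbourhoods are $(\frac12-\epsilon,\frac12)\cup\{\frac34\}$. This
topology is Hausdorff and compatible, and both $\prec$ and $\prec^0$ are
continuous. We have $A_k(\frac34)=\{(k+\frac12)^-,k+\frac34\}$ for $0\le k\le3$,
and $A_4(\frac34)=\{\frac92,\frac{19}4\}$. By \eqref{level} a continuous
SS-representation would agree at $\frac92$ and $\frac{19}4$, so there is none.

Suppose now that adjointness were generated only by those steps
$p\prec q\precsim p'$ and $p'\precsim q\prec p$ in which $p=p'$, or in which
$p,p'$ are positions of nets with a common limit. A nontrivial chain of such
steps through a convergent net could visit only $\frac34$, $\frac74$ and
$(k+\frac12)^-$ for $0\le k\le3$. Conditions (a) and (b) of
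\cite[Lemma~2.5]{E} hold, and with these nets the conditions (c)--(e$_2$)
constrain only points below $4$. No violation can occur there, because
$X\cap[0,4)$ has an injective continuous SS-representation: move each
$k+\frac34$ to $k+\frac12$. Under this narrower reading, $X$ would be a bounded
counterexample to the Strong Theorem.
\end{example}

\section{A version for subsets of the real line}\label{s4}

When every bad gap is to be removed, the conditions can be read directly from
the set. A \emph{hole} of $S\subseteq\R$ is an interval $[r,t]$ with $r<t$ that
contains at most one point of $S$, and such that $S$ accumulates at $r$ from the
left and at $t$ from the right. A hole $H$ is \emph{forced} if, for some
$n\in\Z$, the interval $H+n$ meets $S$ and $H+k$ is a hole for every integer $k$
from $0$ to $n$ inclusive.

\begin{corollary}[Open Gap Lemma with a threshold]\label{gap}
A nonempty set $S\subseteq\R$, bounded or not, has a threshold map $g$ such that
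$g(S)$ has no bad gaps if and only if the following conditions hold.
\begin{enumerate}
\item[\rm(i)] For every gap $[r,s)$, the set $S$ has no point in $[r-1,s-1)$ and
at most one in $[r+1,s+1]$.
\item[\rm(ii)] For every gap $(s,t]$, the set $S$ has no point in $(s+1,t+1]$
and at most one in $[s-1,t-1]$.
\item[\rm(iii)] For every forced hole $H$, the set $S$ has at most one point in
$H-1$ and at most one in $H+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The set $g(S)$ has no bad gaps exactly when $g(p)=g(s)$ for all $s\in S$ and
$p\in K\setminus S$ that are consecutive in $K$.

Suppose that $g$ exists, and let $[r,s)$ be a gap. By \eqref{ineq}, a point
$c\in S\cap[r-1,s-1)$ would give $g(r^-)\le g(c)+1<g(s)$, and every
$c\in S\cap[r+1,s+1]$ has $g(c)=g(s)+1$. This proves (i), and (ii) is symmetric.
If a hole $[r,t]$ meets $S$, then $g(r^-)=g(t^+)$. By \eqref{ineq} this equality
passes from a hole $H$ to $H\pm1$ whenever the latter is a hole. So it holds for
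every forced hole $H$, and then $g$ is constant on $S\cap(H+1)$ and on
$S\cap(H-1)$. This proves (iii).

Conversely, take the partition generated by the sets $K_t$, the pairs
$\{r^-,s\}$ and $\{s,t^+\}$ given by the bad gaps, and the pairs $\{r^-,t^+\}$
given by the forced holes that miss $S$. These sets are safe by (i) and (ii), so
the blocks are safe. By Proposition~\ref{collapse} and symmetry, it is enough to
show that $C\up$ lies in a block for each block $C$.

Let $[r,t]$ be the real interval spanned by $C$. If $r=t$, then
$C\up\subseteq K_{t+1}$. Otherwise $[r,t]$ is a forced hole or the closure of a
bad gap, so $[r+1,t+1]$ contains at most one point of $S$. If there is such a
point, then all positions over $[r+1,t+1]$ lie in its block, by
Lemma~\ref{shape}(i). If there is none, then
$C\up\subseteq\{(r+1)^-,(t+1)^+\}$, and equality requires $r^-,t^+\in C$. In
that case $[r,t]$ is a forced hole, hence so is $[r+1,t+1]$, and $C\up$ is one
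of the generating pairs.
\end{proof}

\begin{example}
The criterion in \cite[Corollary~3.11]{E} examines each bad gap separately, and
this is not enough. Let
\[
S=\bigl[0,\tfrac14\bigr)\cup\bigl\{\tfrac12\bigr\}\cup
\bigl(\tfrac34,\tfrac54\bigr)\cup\bigl(\tfrac74,3\bigr].
\]
Its bad gaps are $[\frac14,\frac12)$ and $(\frac12,\frac34]$. Their translates
by $\pm1$ lie in longer closed intervals that miss $S$, so that criterion is met
with $m_l=m_r=1$. However, $[\frac14,\frac34]$ and $[\frac54,\frac74]$ are
forced holes and $[\frac94,\frac{11}4]\subseteq S$. So (iii) fails, and no
threshold map removes both bad gaps.
\end{example}

\section{Concluding remarks}

The representation in Theorem~\ref{main} is the composition
$\varphi\circ\pi\circ u$, where $\pi$ provides continuity and $\varphi$ provides
the constant threshold. Each map is defined once on the whole line. For this
reason the proof needs no boundedness, no decomposition into irreducible
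components and no passage to the limit through approximate representations. With
adjoint nets as in Definition~\ref{adjoint}, the Weakest and Weak Theorems
\cite[Theorems~3.7 and~3.8]{E} and the unbounded statement
\cite[Corollary~3.10]{E} all follow from Theorem~\ref{main}.

Adjoint nets serve only to produce an admissible partition.
Lemma~\ref{straight}, Proposition~\ref{collapse} and Corollary~\ref{gap} do not
depend on how they are defined.

\end{document}
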